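\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\x{\mathbf{x}}
\def\tx{\tilde{\mathbf{x}}}
\def\w{\mathbf{w}}
\def\rr{\mathbf{r}}
\def\F{\mathcal{F}}
\def\D{\mathcal{D}}
\def\EE{\mathbb{E}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Benign Overfitting with Frozen Dropout Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The empirical dropout risk of Gao and Zhou attaches one fixed mask to each training example. A wide network can drive this risk to zero whatever the labels, since it can recognize an example by its mask. We ask what the network of least norm that does so has learned, and prove that it has learned the regression function. Consider ReLU networks with one hidden layer of width $m$, trained on $n$ examples in any fixed dimension, with dropout of units, of weights, or of both. With clipped outputs, the minimum-norm interpolant and the maximum-margin network are consistent for all bounded distributions if and only if $m/n\to\infty$ and $(\ln m)/n\to0$. We also find the least norm, including its leading constant. Consistency and the norm formula extend to every fixed depth, provided that the last hidden layer is either much the widest or the only one with dropout.
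\end{abstract}

Dropout \cite{Hinton,Wan} is usually analyzed after the training loss has been averaged over the masks. Gao and Zhou \cite{GZ} use a different empirical risk, in which example $i$ receives one random mask $\rr_i$ and keeps it. We call such masks \emph{frozen}. Their subject is the gap between this empirical risk and the risk under fresh masks. They leave the behavior of the empirical risk itself for later study.

Frozen masks give a network a new way to overfit. Among many hidden units, some happen to be kept more often on examples with positive noise, and others on examples with negative noise. A combination of these units fits all the labels, even contradictory labels at the same input. The empirical risk is then zero and the generalization gap is at least the noise level. It is natural to ask whether the minimizer of least norm is of any use.

In this paper, we show that it is asymptotically optimal. If the last hidden layer has $m$ units, with $m/n\to\infty$ and $\ln m=o(n)$, then the least norm that achieves zero empirical risk is
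\[
(\kappa+o(1))\sqrt{\frac{n}{2\ln(m/n)}},
\]
where $\kappa$ is a weighted noise level given by a convex variational problem. Every network that nearly attains this norm converges, after clipping and under fresh masks, to the regression function. We assume no smoothness, no density and no noise model, and the input dimension may be one. With one hidden layer, both conditions on $m$ are necessary. The conditions on the lower layers of a deep network are in Eq.~\ref{eq:W}.

\subsection*{Related Work}
The mask-averaged loss contains an explicit regularizer, studied in \cite{Wager,Arora} among others. No such term is present here, since the training loss is exactly zero. Maini et al.\ \cite{Maini} found experimentally that tying hidden units to examples can confine memorization to those units. Their scheme reserves other units for generalization, whereas our masks are i.i.d.

Without masks, univariate ReLU networks of minimum norm or maximum margin are inconsistent on noisy data \cite{Joshi,Kornowski}. Benign overfitting in fixed dimension has been obtained by adding fast oscillations to the activation in the kernel regime \cite{Haas}, and by a localized initialization of gradient flow \cite{Park}. We keep the ReLU, optimize all layers, and select the network by its norm alone.

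The idea that many weak random features can absorb noise comes from linear regression \cite{BLLT,Koehler}. The closest result is that of Wang, Donhauser and Yang \cite{WDY}. For $m$ isotropic Gaussian features, Gaussian noise, a sparse signal and $Cn\ln^2n\le m\le\exp(cn^{1/5})$, they prove that minimum $\ell_1$ interpolation has excess risk of order $1/\ln(m/n)$. The scale $\sqrt{n/(2\ln(m/n))}$ appears in their proof. They use Gaussian comparison, and examine binary features only by simulation. Recent non-Gaussian theories cover $\ell_p$ norms with $p>1$ \cite{KB,BS}, and Barzilai and Shamir \cite{BS} give a sub-Gaussian example of exponential dimension in which $\ell_1$ fails. Our problem is of $\ell_1$ type, and its features are non-Gaussian, dependent and learned. When the input is constant, it reduces to minimum $\ell_1$ interpolation with Bernoulli features. We obtain consistency throughout the range of widths above, but no rate.

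As in \cite{Koehler,WDY}, we first find the least norm and then bound the risk of all interpolants with about that norm. A change of measure on the masks takes the place of Gaussian comparison.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:gen} collects general bounds. Section~\ref{sec:main} proves the three main theorems. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}
Let $\D$ be any distribution on $\{\x\in\mathbb R^d:\|\x\|_2\le1\}\times[-1,1]$. We consider fully connected networks with activation $\sigma(u)=\max(u,0)$ and $k\ge1$ hidden layers, of widths $m_1,\ldots,m_{k-1}$ and $m_k=m$. The units of layer $k$ are the \emph{top units}. Each hidden unit has a bias, which is never dropped.

We use the norms of \cite{GZ}. The incoming weights of a hidden unit, together with its bias, have $\ell_2$ norm at most one in the first layer and $\ell_1$ norm at most one in the other layers. All activations therefore lie in $[0,\sqrt2]$. The \emph{norm} $\|\w\|$ of a network is the $\ell_1$ norm of its output weights. For $k=1$, minimizing $\|\w\|$ is equivalent by rescaling to minimizing the sum of squares of all weights and biases \cite{NTS}.

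Masks are independent Bern$(\rho)$ variables with $0<\rho<1$. We study the three types of dropout in \cite{GZ} and one common variant:
\begin{itemize}
\item Type I masks all input units and hidden units.
\item Type II masks all weights.
\item Type III masks both units and weights.
\item Type 0 masks the top units only.
\end{itemize}
Let $f(\w,\x,\rr)$ be the output under the mask $\rr$, and let $\cl$ denote clipping to $[-1,1]$. For i.i.d.\ triples $(\x_i,y_i,\rr_i)$, the expected and empirical risks are
\[
R(\w)=E\big(\cl f(\w,\x,\rr)-y\big)^2,\qquad
\hat R(\w)=\frac1n\sum_{i=1}^n\big(\cl f(\w,\x_i,\rr_i)-y_i\big)^2 .
\]
\begin{definition}
A network is a \emph{fit} if $\hat R(\w)=0$. It is an \emph{interpolant} if $f(\w,\x_i,\rr_i)=y_i$ for all $i$.
\end{definition}
Every interpolant is a fit. For labels in $\{\pm1\}$, being a fit means that $y_if(\w,\x_i,\rr_i)\ge1$ for all $i$, so a fit of least norm is a maximum-margin network.

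Let $\tx$ be the input after the mask on the input units, so that $\tx=\x$ for Types 0 and II. Put
\[
g^*(\tx)=E[y\mid\tx],\qquad \xi=y-g^*(\tx),\qquad R^*=E\xi^2,\qquad Z_\beta=\{\Var(y\mid\tx)\ge\beta\}.
\]
Then $R(\w)-R^*=E(\cl f-g^*)^2$. We call an estimator \emph{consistent} if its risk tends to $R^*$ in probability.

We separate the masks that the top units share from those they do not. Let $z$ consist of $\tx$ and the masks on the lower hidden units and on their incoming weights. Let $\omega_j$ consist of the masks on the incoming weights of top unit $j$, together with the bit $r_j$ that says whether this unit reaches the output. Thus $r_j\sim\text{Bern}(q)$, where $q=\rho^2$ for Type III and $q=\rho$ otherwise. The $\omega_j$ are i.i.d.\ and independent of $(z,y)$. Every network has the form
\begin{equation}\label{eq:form}
f=\sum_{j=1}^m a_j\phi_j(z,\omega_j),\qquad a_j\ge0,\quad\sum_ja_j=\|\w\|,\quad\phi_j\in\Phi .
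\end{equation}
Here $\Phi$ is the set of functions $\phi=r\varphi$, where $\pm\varphi$ is the activation of a top unit under some admissible weights. Let $\Phi_\infty$ be the union of these sets over all lower widths. We write
\[
\bar\phi(z)=E_\omega\phi(z,\omega),\qquad\psi_\phi=\phi-\bar\phi,\qquad v_\phi(\tx)=E[\psi_\phi^2\mid\tx].
\]
Note that $|\psi_\phi|\le\sqrt2$. A unit with bias one gives $\phi^0=r$, for which $v_{\phi^0}$ is the constant $v_0=q(1-q)$. With the convention $0/0=0$, define
\begin{equation}\label{eq:kappa}
\kappa^2=\inf_{v\in\mathcal V}E\frac{\xi^2}{v(\tx)},\qquad\mathcal V=\text{conv}\{v_\phi:\phi\in\Phi_\infty\}.
\end{equation}
Then $R^*/2\le\kappa^2\le R^*/v_0$. We set $K=\kappa+1$.

We fix $d$, $k$, $\rho$, $\D$ and the type, and let $n\to\infty$. Except in Section~\ref{sec:nec}, the widths satisfy
\begin{equation}\label{eq:W}
\begin{gathered}
m/n\to\infty,\qquad\ln m=o(n),\qquad m_l\to\infty\ \text{ for }l<k,\\
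\text{and, for Types I--III only,}\quad\ln m_l=o(\ln(m/n))\ \text{ for }l<k .
\end{gathered}
\end{equation}
For $k=1$ only the first two conditions remain. Put
\[
t=\sqrt{2\ln(m/n)}\to\infty,\qquad\tau=t/\sqrt n\to0 .
\]

A \emph{row} is a tuple $(z,y,\omega_1,\ldots,\omega_m)$. The symbols $P$ and $E$ refer to a fresh row, with the network held fixed, and $E_n$ is the average over the $n$ training rows. The symbols $\Pr$ and $\EE$ refer to the training sample, and w.h.p.\ means with probability tending to one. Positive constants $c,C$ may change from line to line and do not depend on $n$.

\section{General Bounds for Frozen Masks}\label{sec:gen}
We begin with the Rademacher complexity of a single top unit.
\begin{lemma}\label{lem:rad}
There is $H=o(t)$ such that, for all $N$, all points $p_i=(z_i,\omega_i)$ and all $h\in\mathbb R^N$,
\[
E_\epsilon\sup_{\phi\in\Phi}\Big|\sum_{i=1}^N\epsilon_ih_i\phi(p_i)\Big|\le H\|h\|_2,
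\]
where the $\epsilon_i$ are Rademacher variables. The same holds for the functions $\bar\phi$, and with $2H$ for the functions $\psi_\phi$. Moreover, $\Phi$ has an $\varepsilon$-net in $L_2(P)$ of size at most $\exp(CH^2/\varepsilon^2)$.
\end{lemma}
We do not use the width-free estimates stated in \cite{GZ}. Units of one layer carry different masks and so form different function classes, and the proof must pay for their union.
\begin{proof}
For a pre-activation in the first layer the bound is $\sqrt2\|h\|_2$, by Cauchy--Schwarz. Applying $\sigma$ costs a factor of two by the contraction inequality \cite{LT}, and a mask bit can be absorbed into $h$.

A pre-activation in layer $l+1$ lies in the absolutely convex hull of the constant $1$ and of $m_l$ masked classes. The supremum over each class has differences at most $2\sqrt2|h_i|$ in $\epsilon_i$, so it is sub-Gaussian about its mean. Taking the maximum over the classes adds at most $C\sqrt{\ln(2m_l)}\|h\|_2$. Induction gives $H=C(1+\sum_{l<k}\sqrt{\ln m_l})$. For Type 0 the classes in a layer coincide, and $H=C$. In both cases $H=o(t)$.

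The claims for $\bar\phi$ and $\psi_\phi$ follow from Jensen's inequality. Taking $h$ standard Gaussian bounds the Gaussian complexity by $H\sqrt N$. Sudakov's inequality \cite{LT}, applied to a finite $\varepsilon$-separated set on $N\to\infty$ i.i.d.\ points, then gives the net.
\end{proof}

For $b\in[0,\infty)^m$, let $\F_b=\{\sum_jb_j\phi_j(z,\omega_j):\phi_j\in\Phi\}$. The next lemma is the usual Rademacher bound \cite{BM}, applied jointly to examples and masks as in \cite[Theorem 1]{GZ}. We will need it for laws other than $P$.
\begin{lemma}\label{lem:dev}
Let the rows be i.i.d.\ with any law $Q$, and let $\ell(u)=\ell(u;z,y)\in[0,1]$ be $L$-Lipschitz in $u$. For fixed $b$ and $\zeta>0$, with probability at least $1-e^{-2n\zeta^2}$, all $f\in\F_b$ satisfy
\[
E_Q\ell(f)\le E_n\ell(f)+2LH\|b\|_1/\sqrt n+\zeta .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rad}, $\F_b$ has Rademacher complexity at most $H\|b\|_1/\sqrt n$ on every sample. Apply symmetrization, contraction and McDiarmid's inequality.
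\end{proof}

Maurey's sampling argument \cite{Pisier} reduces all networks to finitely many $b$. A \emph{$(B,s)$-pattern} is a vector $b$ with entries in $\{0,B/s,2B/s,\ldots\}$ and $\|b\|_1\le B$. It has at most $s$ nonzero entries.
\begin{lemma}\label{lem:maurey}
Let $f=\sum_{j\in J}a_j\phi_j$ with $a_j\ge0$ and $\sum_ja_j\le B$. For each integer $s\ge1$ there are a $(B,s)$-pattern $b$ supported in $J$ and $\tilde f\in\F_b$ such that
\[
E|f-\tilde f|+E_n|f-\tilde f|\le3B/\sqrt s .
\]
For large $n$, all $\alpha\in[\tau^2,1]$ and $s=\lceil\alpha/\tau^2\rceil$, the number of $(B,s)$-patterns is $\binom{m+s}{s}\le e^{3\sqrt\alpha\,n}$.
\end{lemma}
\begin{proof}
Average $s$ independent terms, each equal to $B\phi_j$ with probability $a_j/B$ and to zero with the remaining probability. At every row the average has mean $f$ and variance at most $2B^2/s$. This gives the first claim. For the second, $s\le2\alpha n/t^2\le m$ and $m/s\le t^2e^{t^2/2}/\alpha$. Hence
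\[
\ln\tbinom{m+s}{s}\le s\ln(2em/s)\le2\alpha n\ln(e/\alpha)\le3\sqrt\alpha\,n.\qedhere
\]
\end{proof}

Finally, we need one concentration inequality and one anti-concentration inequality.
\begin{lemma}[Bousquet \cite{Bousquet}]\label{lem:bous}
Let $X_1,\ldots,X_n$ be i.i.d., and let $\mathcal G$ be a separable class of functions with mean zero, variance at most $\varepsilon$ and absolute value at most $B$. Then $\Gamma=\sup_{g\in\mathcal G}n^{-1/2}\sum_ig(X_i)$ satisfies, for $u>0$,
\[
\Pr(\Gamma\ge\EE\Gamma+u)\le\exp\Big(-\frac{u^2}{2\varepsilon+4B(\EE\Gamma+u)/\sqrt n}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:anti}
Let $Y=u_0+\sum_{j\ge1}u_jr_j$ be a finite sum, where the $r_j$ are independent Bernoulli variables with parameters in $[q',1-q']$ and $q'>0$. There is $c>0$, depending only on $q'$, such that each of the events
\[
|Y|\ge c\Big(\sum\nolimits_{j\ge1}u_j^2\Big)^{1/2},\qquad Y\ge EY,\qquad Y\le EY
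\]
has probability at least $c$.
\end{lemma}
\begin{proof}
Let $Y'=Y-EY$. Expanding the fourth power gives $EY'^4\le C(EY'^2)^2$, and hence $EY^4\le C(EY^2)^2$. Since $EY^2\ge q'(1-q')\sum_{j\ge1}u_j^2$, the Paley--Zygmund inequality gives the first claim. Also $EY'_+=EY'_-=E|Y'|/2\ge c(EY'^2)^{1/2}$, so Cauchy--Schwarz gives the other two.
\end{proof}

\section{Networks with Zero Empirical Dropout Risk}\label{sec:main}

\subsection{The Least Norm}
\begin{thm}\label{thm:norm}
Assume Eq.~\ref{eq:W}, and let $\kappa$ be given by Eq.~\ref{eq:kappa}. Then interpolants exist w.h.p. The least norm of an interpolant and the least norm of a fit are both
\[
(\kappa+o_P(1))\sqrt{\frac n{2\ln(m/n)}}=\frac{\kappa+o_P(1)}\tau .
\]
\end{thm}
Both minima are attained, by compactness. The upper bound is Lemma~\ref{lem:upper}, and the lower bound will follow from Lemma~\ref{lem:key}. The construction weights each top unit by a truncated likelihood ratio, as in the analysis of importance sampling \cite{CD}. Its last step is a weak form of the $\ell_1$ quotient property \cite{Woj}.

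\begin{lemma}\label{lem:upper}
For every $\eta>0$, w.h.p.\ some interpolant has norm at most $(\kappa+3\eta)/\tau$.
\end{lemma}
\begin{proof}
\emph{Approximating $g^*$.} We claim that finite linear combinations $g_0$ of functions $\bar\phi$, $\phi\in\Phi_\infty$, approximate $g^*$ in $L_2(P)$.

First let $k=1$. The unit with weights $u$ and bias $u_0$ has $\bar\phi$ equal to a positive multiple of $\sigma(\langle u,\tx\rangle+u_0)$, plus possibly similar terms whose weight vectors have smaller support. By induction on the support, the span contains all these ridge functions, and so it is dense \cite{Leshno}.

For $k\ge2$, a masked first-layer activation has a conditional mean of this same form given $\tx$, and its copies are conditionally independent. By averaging many copies, we bring a second-layer pre-activation arbitrarily close to $g^*+1\ge0$ in $L_2(P)$. Applying $\sigma$ does not increase the error, and averaging copies again carries the approximation up to layer $k$. Positive homogeneity restores the norm constraints. Then $g_0$ is a combination of one $\bar\phi$ and the constant $\bar\phi^0$.

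\emph{Choosing the lower layers.} Take a finite convex combination $v=\sum_l\mu_lv_{\phi^l}$ that gives $\phi^0$ positive weight and has $E[\xi^2/v]<(\kappa+\eta)^2$. Replace each $\phi^l$ by many copies, all built on disjoint sets of lower units, and divide $\mu_l$ equally among them. Keep the notation $(\mu_l,\phi^l)$ for the new list, and put
\[
\hat v_l(z)=E_\omega\psi_{\phi^l}^2,\qquad\hat v=\sum_l\mu_l\hat v_l .
\]
As the number of copies grows, $\hat v$ stays bounded away from zero, and it tends to $v$ in probability by the law of large numbers given $\tx$. So we can fix the list, and a function $g_0$ built on further lower units, such that $E[(y-g_0)^2/\hat v]<(\kappa+\eta)^2$. For large $n$, the lower layers have room for all these units at once.

The function $h=(y-g_0)/\hat v$ is bounded. With $\nu_l^2=E[h^2\hat v_l]$, we have
\begin{equation}\label{eq:split}
y=g_0+\sum_l\mu_lh\hat v_l,\qquad\sum_l\mu_l\nu_l\le(E[h^2\hat v])^{1/2}<\kappa+\eta .
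\end{equation}

\emph{One block of top units.} Fix $\phi$ and $\gamma\in\mathbb R$ with $\gamma^2E[h^2\psi_\phi^2]<1$. Let $m'\ge cm$ top units all compute $\phi$, and put $X_j=(\phi(z_i,\omega_{ij}))_{i\le n}$. We claim that there are $a_j\ge0$ with $\sum_ja_j=1+o_P(1)$ and
\begin{equation}\label{eq:block}
\Big\|\sum_ja_jX_j-\big(\bar\phi(z_i)+\gamma\tau h_iE_\omega\psi_\phi(z_i,\omega)^2\big)_{i\le n}\Big\|_2=o_P(1).
\end{equation}
Condition on all $(z_i,y_i)$. Let $Q$ be the product law of the $n$ masks of one unit that has density
\[
\Lambda=\prod_{i=1}^n\big(1+\gamma\tau h_i\psi_\phi(z_i,\omega_i)\big).
\]
The target vector in Eq.~\ref{eq:block} is exactly $E_QX$. From $(1+u)\ln(1+u)=u+u^2/2+O(|u|^3)$ and the law of large numbers,
\[
E_Q\ln\Lambda=\big(\gamma^2E[h^2\psi_\phi^2]+o_P(1)\big)\,t^2/2,\qquad\Var_Q(\ln\Lambda)=O(t^2).
\]
Fix $\alpha$ with $\gamma^2E[h^2\psi_\phi^2]<\alpha<1$. Since $t^2/2=\ln(m/n)$, Chebyshev's inequality gives $p:=Q(\Lambda\le(m/n)^\alpha)=1-o_P(1)$. Let $\Lambda_j$ be the value of $\Lambda$ on the masks of unit $j$, and set
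\[
a_j=\Lambda_j\mathbf 1\{\Lambda_j\le(m/n)^\alpha\}/(pm').
\]
The conditional mean of $\sum_ja_jX_j$ is $E_Q[X\mid\Lambda\le(m/n)^\alpha]$. Under $Q$, the covariance matrix of $X$ is diagonal with entries at most $2$. By Cauchy--Schwarz in each direction, this mean is within $\sqrt{2(1-p)}/p$ of $E_QX$. The variances of the $n$ coordinates of $\sum_ja_jX_j$ add up to at most $2n(m/n)^\alpha/(p^2m')=o_P(1)$. In the same way, $\sum_ja_j$ has mean one and variance $o_P(1)$. This proves the claim.

\emph{Combining the blocks.} Divide the top layer into a fixed number of blocks of nearly equal size. For each $l$, put $\gamma_l=1/(\nu_l+\eta)$. Use two blocks with $\phi=\phi^l$ and $\gamma=\pm\gamma_l$, multiplied by $\pm\mu_l/(2\gamma_l\tau)$. The terms $\bar\phi^l$ cancel, and the targets add up to $\mu_lh\hat v_l$. For each term of $g_0$, use one block with $\gamma=0$. By Eq.~\ref{eq:split}, the resulting network has norm at most $(\kappa+2\eta+o_P(1))/\tau$, and its vector $e$ of residuals has $\|e\|_2=o_P(1/\tau)$.

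In one last block of $2m'$ units, let every unit compute $\phi^0$. The $n\times m'$ matrix $A$ with entries $r_{i,2j-1}-r_{i,2j}$ has i.i.d.\ bounded centered entries of variance $2v_0$, and $m'/n\to\infty$. Its least singular value is therefore at least $c\sqrt{m'}$ w.h.p.\ \cite[Theorem 4.6.1]{Vershynin}. So $Au=e$ has a solution with $\|u\|_1\le\sqrt{m'}\|u\|_2\le\|e\|_2/c$. This removes the residuals at an extra norm of $o_P(1/\tau)$.
\end{proof}

For the lower bound, we test a fit against a nearly optimal dual variable for Eq.~\ref{eq:kappa}.
\begin{lemma}\label{lem:dual}
For all $\eta,\beta_0\in(0,1)$ there are $\beta\in(0,\beta_0]$ and a bounded function $\pi(\tx)$, with $\pi\ge1/(6K)$ on $Z_\beta$ and $\pi=0$ elsewhere, such that $\lambda=\pi\xi$ satisfies
\[
\sup_{\phi\in\Phi_\infty}E[\lambda^2\psi_\phi^2]<1,\qquad E[\lambda y]\ge\kappa-\eta .
\]
\end{lemma}
\begin{proof}
If $\kappa=0$, then $\xi=0$ almost surely and $\pi=\mathbf 1_{Z_{\beta_0}}$ works. Let $\kappa>0$ and $\varepsilon\in(0,1)$. The functional $v\mapsto E[\xi^2/(v+\varepsilon)]$ is convex and continuous on the $L_2$ closure of $\mathcal V$, which is bounded and convex. It therefore attains its minimum $\kappa_\varepsilon^2$ at some $v^*$. Since $(v+\varepsilon)/(1+\varepsilon/v_0)\in\mathcal V$ for $v\in\mathcal V$, we have
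\[
\kappa^2/(1+\varepsilon/v_0)\le\kappa_\varepsilon^2\le\kappa^2 .
\]
Differentiating along the segment from $v^*$ to $v_\phi$ gives
\[
E\frac{\xi^2v_\phi}{(v^*+\varepsilon)^2}\le E\frac{\xi^2v^*}{(v^*+\varepsilon)^2}\le\kappa^2 .
\]
Take $\pi=\mathbf 1_{Z_\beta}/((1+\varepsilon)\kappa(v^*+\varepsilon))$. Then $E[\lambda^2\psi_\phi^2]=E[\lambda^2v_\phi]\le(1+\varepsilon)^{-2}$. The lower bound on $\pi$ follows from $v^*\le2$. Finally, $E[\lambda y]=E[\pi\xi^2]$ tends to $\kappa$ as $\beta\to0$ and then $\varepsilon\to0$.
\end{proof}

We fix such a $\lambda$ for the next two lemmas, and allow constants to depend on it. The first lemma says that a fit cannot put large weights on units that are often active on noisy inputs.
\begin{lemma}\label{lem:spread}
W.h.p., every fit of norm at most $K/\tau$, written as in Eq.~\ref{eq:form}, satisfies
\[
\sum_{j:\,E[\lambda^2\psi_{\phi_j}^2]\ge\varepsilon}a_j^2\le C\varepsilon^{-7}\qquad\text{for all }\varepsilon\in(0,1].
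\]
\end{lemma}
\begin{proof}
Let $\Delta(u,y)$ be the distance from $u$ to $\{u':\cl u'=y\}$. For $\delta\in\{1,\frac12,\frac14,\ldots\}$ with $\delta^4\ge\tau^2$, consider the loss $\ell=\min(1,\delta^3\Delta)$. A fit has $E_n\ell(f)=0$.

Apply Lemma~\ref{lem:maurey} with $B=K/\tau$ and $\alpha=\delta^4$. Replacing $f$ by $\tilde f$ changes $E\ell$ and $E_n\ell$ by at most $3K\delta$ in total. Apply Lemma~\ref{lem:dev} with $Q=P$ and $\zeta=2\delta$ to each of the at most $e^{3\delta^2n}$ patterns. The failure probability is at most $e^{-5\delta^2n}$. Its sum over $\delta$ tends to zero, because $\delta^2n\ge t\sqrt n$. So w.h.p., for all these $\delta$ and all fits of norm at most $K/\tau$,
\[
P\big(\Delta(f,y)\ge\delta^{-3}\big)\le E\ell(f)\le C\delta .
\]
On $Z_\beta$, each of the events $y<1$ and $y>-1$ has probability at least $\beta/4$ given $\tx$. Also $y$ and $f$ are independent given $\tx$. Therefore $P(Z_\beta,\ |f|\ge2\delta^{-3})\le C\delta$. Write $\phi_j=r_j\varphi_j$ and $V=\sum_ja_j^2\varphi_j^2$. Applying Lemma~\ref{lem:anti} to the bits $r_j$, with everything else fixed, gives
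\[
P\big(Z_\beta,\ V>C\delta^{-6}\big)\le C\delta .
\]
Now suppose that $E[\lambda^2\psi_{\phi_j}^2]\ge\varepsilon$. Then $E[\mathbf 1_{Z_\beta}\varphi_j^2]\ge c\varepsilon$. Choose a dyadic $\delta\in(c'\varepsilon/2,c'\varepsilon]$, with $c'$ a small constant. If $\delta^4\ge\tau^2$, then the last display and $\varphi_j^2\le2$ give
\[
E\big[\mathbf 1_{Z_\beta}\mathbf 1\{V\le C\delta^{-6}\}\varphi_j^2\big]\ge c\varepsilon/2 .
\]
Multiplying by $a_j^2$ and summing over these $j$ yields $(c\varepsilon/2)\sum_ja_j^2\le C\delta^{-6}$, as required. If $\delta^4<\tau^2$, then simply $\sum_ja_j^2\le K^2/\tau^2\le K^2\delta^{-4}$.
\end{proof}

The correlation between the masks of unit $j$ and the noise is measured by
\[
G_j(\phi)=\frac1{\sqrt n}\sum_{i=1}^n\lambda_i\psi_\phi(z_i,\omega_{ij}).
\]
Some units may have $G_j$ well above $t$. The next lemma shows that a fit gains nothing from the excess.
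\begin{lemma}\label{lem:key}
W.h.p., every fit of norm at most $K/\tau$ satisfies
\begin{equation}\label{eq:key}
\kappa-2\eta+E_n|\lambda(f-y)|\le\tau\sum_ja_j\min\{1,G_j(\phi_j)/t\}.
\end{equation}
\end{lemma}
\begin{proof}
If a fit has output $f_i\ne y_i$ on row $i$, then $y_i=\pm1$, and both $y_i(f_i-y_i)$ and $y_i\lambda_i$ are nonnegative. Hence
\begin{equation}\label{eq:test}
E_n[\lambda y]+E_n|\lambda(f-y)|=E_n[\lambda f]=\frac1{\sqrt n}\sum_ja_jG_j(\phi_j)+\sum_ja_jE_n[\lambda\bar\phi_j].
\end{equation}
We have $E_n[\lambda y]\ge\kappa-\eta-o_P(1)$. Since $E[\lambda\mid z]=0$, symmetrization and Lemma~\ref{lem:rad} bound the last sum, uniformly over the fits, by $O_P(H/t)=o_P(1)$.

Put $\delta=\eta/(4K)$, and let $l^*$ be the largest integer with $2^{-l^*}\ge\tau$. For $0\le l\le l^*$, define
\[
\Gamma_j^l=\sup\{G_j(\phi):\phi\in\Phi,\ E[\lambda^2\psi_\phi^2]\le2^{-l}\}.
\]
By symmetrization and Lemma~\ref{lem:rad}, $\EE\Gamma_j^l\le CH\le\delta t$ for large $n$. For $u\ge u_0:=(1+\delta)t$, Lemma~\ref{lem:bous} gives
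\[
\Pr(\Gamma_j^l\ge\delta t+u)\le e^{-I(u)},\qquad I(u)=\frac{u^2}{2^{1-l}+Cu/\sqrt n}.
\]
At $u_0$ the denominator is at most $2(1+\delta)$ for large $n$, and it is also at most $C2^{-l}$. Thus
\[
I(u_0)=\frac{I(u_0)}{1+\delta}+\frac{\delta I(u_0)}{1+\delta}\ge\frac{t^2}2+c2^lt^2 .
\]
Since $I(u)/u$ is increasing and $I(u_0)/u_0\ge t/2\ge1$, we have $I(u)\ge I(u_0)+u-u_0$. Integrating the tail, and using $me^{-t^2/2}=n$, we obtain
\[
\EE U_l\le2e^{-c2^lt^2},\qquad\text{where }\ U_l=\frac1n\sum_{j=1}^m\big(\Gamma_j^l-(1+2\delta)t\big)_+^2 .
\]
Put unit $j$ of a fit in group $l<l^*$ if $E[\lambda^2\psi_{\phi_j}^2]\in(2^{-l-1},2^{-l}]$, and put the remaining units in group $l^*$. In group $l$ we have $\sum_ja_j^2\le C2^{7l}$. For $l<l^*$ this is Lemma~\ref{lem:spread}, and for $l=l^*$ it follows from $\sum_ja_j\le K/\tau$. By Cauchy--Schwarz in each group,
\[
\frac1{\sqrt n}\sum_ja_j\big(G_j(\phi_j)-(1+2\delta)t\big)_+\le C\sum_{l=0}^{l^*}2^{7l/2}\sqrt{U_l}.
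\]
The right side does not depend on the fit, and its expectation tends to zero. Now substitute
\[
G_j\le\min(G_j,t)+2\delta t+(G_j-(1+2\delta)t)_+
\]
into Eq.~\ref{eq:test}. The middle term contributes at most $2\delta K=\eta/2$, and the lemma follows.
\end{proof}

The right side of Eq.~\ref{eq:key} is at most $\tau\|\w\|$. So w.h.p.\ every fit has norm at least $(\kappa-2\eta)/\tau$. Together with Lemma~\ref{lem:upper}, this proves Theorem~\ref{thm:norm}.

\subsection{Risk under Fresh Masks}
We can now state the main result.
\begin{thm}\label{thm:risk}
Assume Eq.~\ref{eq:W}, and let $\D$ be arbitrary. For every $\varepsilon>0$ there is $\eta>0$ such that, w.h.p., every fit with $\|\w\|\le(\kappa+\eta)/\tau$ satisfies
\[
R(\w)\le R^*+\varepsilon .
\]
In particular, fits of least norm and interpolants of least norm are consistent.
\end{thm}
For binary labels, the clipped output of the maximum-margin network thus converges in $L_2$ to $2P(y=1\mid\tx)-1$. It recovers the conditional probabilities, although it has margin at least one on every training example.

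For Type 0, the usual test-time network, which uses no masks and multiplies the output weights by $\rho$, is also consistent. Indeed, it computes $E_\rr f$, and the last two events of Lemma~\ref{lem:anti} give $(\cl E_\rr f-g^*)^2\le CE_\rr(\cl f-g^*)^2$.

Uniform convergence to $P$ cannot prove the theorem, because the generalization gap tends to $R^*$. We will show instead that a fit of nearly least norm generalizes to a law under which its masks are slightly correlated with the noise. A \emph{tilt} consists of a set $S$ of top units and a function $\chi_j\in\Phi$ for each $j\in S$. It defines a law $Q$ on rows by
\begin{equation}\label{eq:tilt}
\frac{dQ}{dP}=\prod_{j\in S}\big(1+\tau\lambda\,\psi_{\chi_j}(z,\omega_j)\big).
\end{equation}
The law of $(z,y)$ is the same under $Q$ and $P$. We use the $3$-Lipschitz loss
\[
\ell_0(u)=\min\big\{1,\ |\cl u-y|+\mathbf 1_{Z_{\beta_0}}|\xi|\,|u-y|\big\}.
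\]
The next lemma says that a network which predicts the label under $Q$ predicts its conditional mean under $P$. In this subsection, the constants $c_0,C_0$ depend only on $\rho$ and $K$.

\begin{lemma}\label{lem:untilt}
Let $\lambda=\pi\xi$ be as in Lemma~\ref{lem:dual}, and suppose that $\tau\|\pi\|_\infty\le1/6$. For every tilt, every $b$ and every $f\in\F_b$,
\[
E|\cl f-g^*|\le C_0\beta_0^{-1}\sqrt{E_Q\ell_0(f)}+2P\big(0<\Var(y\mid\tx)<\beta_0\big).
\]
\end{lemma}
\begin{proof}
Fix $z$ with $\tx\in Z_{\beta_0}$. For each $y\in[-1,1]$, Eq.~\ref{eq:tilt} defines a product law $Q_y$ of $(\omega_j)_j$. Each factor has a density that lies in $[\frac12,\frac32]$ and is affine in $y$. The law $Q_{g^*}$ is the original law of the masks. Let $Y_j=b_j\phi_j$ be the summands of $f$, write $[u]=\min(1,|u|)$, and put
\[
W=\sum_jE_{Q_{g^*}}\min(1,Y_j^2),\qquad M(y)=\sum_jE_{Q_y}\big(Y_j\mathbf 1\{|Y_j|\le1\}\big),\qquad e(y)=E_{Q_y}\big([f-y]\big).
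\]
Under $Q_y$, the probability that some $|Y_j|$ exceeds one is at most $3W/2$. The variance of the truncated sum is also at most $3W/2$. Hence
\begin{equation}\label{eq:trunc}
E_{Q_y}\big([f-M(y)]\big)\le3\sqrt{[W]}.
\end{equation}
Given all other masks, the bits $r_j$ are independent under $Q_y$, and each takes either value with probability at least $\min(q,1-q)/3$. By Lemma~\ref{lem:anti} and independence,
\[
e(y)\ge c_0E_{Q_y}\min\Big(1,\sum_jY_j^2\Big)\ge c_0\Big(1-\prod_jE_{Q_y}\exp(-Y_j^2)\Big)\ge c_0\big(1-\exp(-W/4)\big).
\]
So $[W]\le C_0e(y)$, and Eq.~\ref{eq:trunc} gives $[M(y)-y]\le C_0\sqrt{e(y)}$.

The function $M(y)-y$ is affine. Therefore $|M(y)-y|\ge|M(g^*)-g^*|$ for all $y$ on one side of $g^*$. For these $y$, Eq.~\ref{eq:trunc} at $g^*$ gives
\[
e(g^*)\le3\sqrt{[W]}+[M(g^*)-g^*]\le C_0\sqrt{e(y)} .
\]
Given $z$, the noise $\xi$ has mean zero, variance at least $\beta_0$ and absolute value at most $2$. So $E(\xi_+\mid z)=E(\xi_-\mid z)\ge\beta_0/4$, and each of the events $\pm\xi\ge\beta_0/8$ has conditional probability at least $\beta_0/16$. On these events $\ell_0(f)\ge(\beta_0/8)[f-y]$. It follows that $E_Q(\ell_0(f)\mid z)\ge c_0\beta_0^2e(g^*)^2$, and so
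\[
E\big(|\cl f-g^*|\,\big|\,z\big)\le2e(g^*)\le C_0\beta_0^{-1}\sqrt{E_Q(\ell_0(f)\mid z)}.
\]
If $\Var(y\mid\tx)=0$, then $y=g^*$ and $\lambda=0$, and the left side is at most $2E_Q(\ell_0(f)\mid z)$. For all other $z$ it is at most $2$. Average over $z$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Fix $\beta_0,\eta\in(0,1)$ and take $\lambda$ from Lemma~\ref{lem:dual}. We work on the event of Lemma~\ref{lem:key}. Let $f$ be any fit of norm at most $(\kappa+\eta)/\tau$.

\emph{A sparse approximation.} Eq.~\ref{eq:key} gives
\[
E_n|\lambda(f-y)|+\tau\sum_ja_j\big(1-G_j(\phi_j)/t\big)_+\le3\eta .
\]
Since $\pi\ge1/(6K)$ on $Z_{\beta_0}$, we get $E_n\ell_0(f)\le18K\eta$. Also, the units outside
\[
J=\{j:G_j(\phi_j)\ge(1-\sqrt\eta)t\}
\]
have total weight at most $3\sqrt\eta/\tau$. Put $s_1=\lceil\eta^{-1/4}/\tau^2\rceil$ and $s_2=\lceil\sqrt\eta/\tau^2\rceil$, and apply Lemma~\ref{lem:maurey} separately on $J$ and on its complement. We obtain a $(K/\tau,s_1)$-pattern $b^1$ supported in $J$, a $(3\sqrt\eta/\tau,s_2)$-pattern $b^2$, and $\tilde f\in\F_{b^1+b^2}$ with
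\begin{equation}\label{eq:approx}
E|f-\tilde f|+E_n|f-\tilde f|\le C_0\eta^{1/8}.
\end{equation}

\emph{The tilt of a fit.} By Lemma~\ref{lem:rad}, there is a deterministic set $\Phi'\subset\Phi$ with $\ln|\Phi'|=o(t^2)$ such that each $\phi\in\Phi$ has a representative $\phi'\in\Phi'$ with $E[\lambda^2(\psi_\phi-\psi_{\phi'})^2]\le\eta/16$. The variable $O_j=\sup_\phi(G_j(\phi)-G_j(\phi'))$ has mean $O(H)=o(t)$. Lemma~\ref{lem:bous} with $u=\sqrt\eta\,t/2$ gives $\Pr(O_j>\sqrt\eta\,t)\le e^{-t^2}$ for large $n$. The expected number of such $j$ is at most $ne^{-t^2/2}=o(s_2)$, so w.h.p.\ there are at most $s_2$ of them.

Since $m|\Phi'|=e^{o(n)}$, Hoeffding's inequality and Lemma~\ref{lem:dual} show that w.h.p.
\begin{equation}\label{eq:quad}
E_n[\lambda^2\psi_\chi(z,\omega_j)^2]\le1\qquad\text{for all }j\le m\text{ and }\chi\in\Phi'.
\end{equation}
From now on we consider only tilts with $|S|\le s_1$ and all $\chi_j\in\Phi'$. Say that the sample \emph{favors} a tilt if Eq.~\ref{eq:quad} holds and $G_j(\chi_j)\ge(1-2\sqrt\eta)t$ for all $j\in S$.

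To our fit we associate the tilt with $S=\{j:b_j^1>0,\ O_j\le\sqrt\eta\,t\}$ and $\chi_j=\phi_j'$. On the events above, the sample favors this tilt, and $b^1$ has at most $s_2$ nonzero entries outside $S$.

\emph{The change of measure.} Fix a tilt in advance, with law $Q$. Suppose that the sample favors it. Since $\ln(1+u)\ge u-(\frac12+o(1))u^2$ as $u\to0$, the log-likelihood ratio of the $n$ rows satisfies, for large $n$,
\[
\ln\frac{dQ^n}{dP^n}\ge\sum_{j\in S}\Big(tG_j(\chi_j)-\big(\tfrac12+o(1)\big)t^2\Big)\ge|S|\big(\tfrac12-3\sqrt\eta\big)t^2 .
\]
We have $3\sqrt\eta\,t^2s_1\le4\eta^{1/4}n$ for large $n$. So for every event $\mathcal B$,
\begin{equation}\label{eq:change}
\Pr(\mathcal B\text{ holds and the sample favors the tilt})\le(n/m)^{|S|}\,e^{4\eta^{1/4}n}\,Q^n(\mathcal B).
\end{equation}
The factor $(n/m)^{|S|}$ pays for the choice of the units. Indeed,
\begin{equation}\label{eq:sum}
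\sum_{\text{tilts}}(n/m)^{|S|}\le\sum_{s\le s_1}\frac{(n|\Phi'|)^s}{s!}\le\Big(\frac{en|\Phi'|}{s_1}\Big)^{s_1}=e^{o(n)},
\end{equation}
because $s_1$ has order $n/t^2$ and $\ln(en|\Phi'|/s_1)=o(t^2)$.

For the fixed tilt, count the pairs of patterns $(b^1,b^2)$ in which $b^1$ has at most $s_2$ nonzero entries outside $S$. There are at most $\binom{m+s_2}{s_2}$ choices for the positions of those entries, then at most $2^{3s_1}$ choices for $b^1$, and $\binom{m+s_2}{s_2}$ choices for $b^2$. By Lemma~\ref{lem:maurey}, the total is at most $e^{(6\eta^{1/4}+o(1))n}$.

Let $\mathcal B$ be the event that the inequality of Lemma~\ref{lem:dev}, with law $Q$, loss $\ell_0$ and $\zeta=3\eta^{1/8}$, fails for $b=b^1+b^2$ for one of these pairs. Then $Q^n(\mathcal B)\le e^{-(12\eta^{1/4}-o(1))n}$. By Eqs.~\ref{eq:change} and \ref{eq:sum}, the probability that $\mathcal B$ occurs for some favored tilt is at most $e^{-(8\eta^{1/4}-o(1))n}$, which tends to zero.

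\emph{Returning to $P$.} Thus w.h.p., for every fit under consideration, its approximation $\tilde f$ and its tilt satisfy
\[
E_Q\ell_0(\tilde f)\le E_n\ell_0(\tilde f)+O(H/t)+3\eta^{1/8}\le C_0\eta^{1/8}.
\]
Lemma~\ref{lem:untilt} and Eq.~\ref{eq:approx} now give
\[
R(\w)-R^*\le2E|\cl f-g^*|\le C_0\beta_0^{-1}\eta^{1/16}+4P\big(0<\Var(y\mid\tx)<\beta_0\big).
\]
Choose first $\beta_0$ and then $\eta$ so that the right side is at most $\varepsilon$. The last assertion of the theorem follows from Lemma~\ref{lem:upper}.
\end{proof}

\subsection{Networks That Are Too Narrow or Too Wide}\label{sec:nec}
We now let $m=m(n)$ be arbitrary.
\begin{thm}\label{thm:iff}
Let $k=1$ with any of the four types, or let $k$ be arbitrary with Type 0 and $m_l\to\infty$ for $l<k$. Fits of least norm exist w.h.p.\ and are consistent, for every $\D$, if and only if
\[
m/n\to\infty\qquad\text{and}\qquad(\ln m)/n\to0 .
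\]
The same holds for interpolants of least norm.
\end{thm}
The two failures have different causes. In a narrow network, the units that absorb the noise make the output fluctuate under fresh masks. In an exponentially wide network, fitting the labels through the masks is so cheap that the network has too little norm to represent the signal. Both examples below have binary labels.
\begin{proof}
Sufficiency is Theorem~\ref{thm:risk}.

Suppose that $m\le Cn$ along a subsequence. Take $\x=0$ and $y$ uniform on $\{\pm1\}$. Then $g^*=0$, and every network has the form $f=\sum_ju_jr_j$. A fit satisfies
\[
n\le\sum_ju_j\sum_iy_ir_{ij}\le\|u\|_2\Big(\sum_j\Big(\sum_iy_ir_{ij}\Big)^2\Big)^{1/2}.
\]
The last sum over $j$ has expectation at most $mn$. So with probability at least $1/2$, every fit has $\|u\|_2^2\ge n/(2m)\ge c$. By Lemma~\ref{lem:anti}, such a fit has $R(\w)-R^*=E\min(1,f^2)\ge c$.

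Suppose next that $\ln m\ge cn$ along a subsequence. Take $\x=(s,0,\ldots,0)$ with $s$ uniform on $[-1,1]$, and $y=\text{sign}(s)$. We claim that the least norm of an interpolant, taken as infinite if there is none, is bounded in probability along the subsequence.

Otherwise, along a further subsequence, it exceeds some $B_n\to\infty$ with probability bounded away from zero. We may assume that $B_n\le\sqrt n$. Use only $m'=\lceil ne^{n/B_n}\rceil$ top units, which is at most $m$ for large $n$. This width satisfies Eq.~\ref{eq:W}, so Lemma~\ref{lem:upper} gives an interpolant of norm $O(\sqrt{B_n})$ w.h.p. This is a contradiction.

Hence there is a constant $B\ge1$ such that, with probability at least $1/2$ for large $n$ in the subsequence, both least norms are at most $B$. For each fixed mask, a network of norm at most $B$ is $B$-Lipschitz in $s$. For $0<s\le1/(2B)$, its clipped outputs at $s$ and $-s$ differ by at most one, so one of them is at distance at least $1/2$ from its label. The first input unit is kept with probability at least $\rho$, and then $g^*=y$. Therefore $R(\w)-R^*\ge\rho/(16B)$.
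\end{proof}

\section{Conclusion}\label{sec:con}
When each example keeps its own dropout mask, a wide network can memorize the noise through the masks. We have shown that the way of doing so with least norm is harmless, since the memorized part disappears under fresh masks and leaves the regression function. With one hidden layer, this happens for every bounded distribution exactly when the width is superlinear and subexponential in the sample size.

Our results concern clipped outputs and nearly global minimizers. They give no rate of convergence, and they do not cover training that resamples the masks in every epoch. They also leave open deep networks with equal widths and dropout in every layer. There the masks of the lower layers are numerous enough to take part in memorization, and Lemma~\ref{lem:rad} no longer gives $H=o(t)$.

\begin{thebibliography}{99}
\bibitem{Arora} R. Arora, P. Bartlett, P. Mianjy and N. Srebro. Dropout: explicit forms and capacity control. arXiv:2003.03397.
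\bibitem{BLLT} P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 117, 2020.
\bibitem{BM} P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR}, 3, 2002.
\bibitem{BS} D. Barzilai and O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675.
\bibitem{Bousquet} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris}, 334, 2002.
\bibitem{CD} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28, 2018.
\bibitem{GZ} W. Gao and Z.-H. Zhou. Dropout Rademacher complexity of deep neural networks. arXiv:1402.3811.
\bibitem{Haas} M. Haas, D. Holzm\"uller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.
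\bibitem{Hinton} G. Hinton, N. Srivastava, A. Krizhevsky, I. Sutskever and R. Salakhutdinov. Improving neural networks by preventing co-adaptation of feature detectors. arXiv:1207.0580.
\bibitem{Joshi} N. Joshi, G. Vardi and N. Srebro. Noisy interpolation learning with shallow univariate ReLU networks. arXiv:2307.15396.
\bibitem{Koehler} F. Koehler, L. Zhou, D. Sutherland and N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. arXiv:2106.09276.
\bibitem{Kornowski} G. Kornowski, G. Yehudai and O. Shamir. From tempered to benign overfitting in ReLU neural networks. arXiv:2305.15141.
\bibitem{KB} G. Kur and P. Bizeul. Minimum norm interpolation via the local theory of Banach spaces: the role of 2-uniform convexity. arXiv:2603.28956.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Leshno} M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.
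\bibitem{Maini} P. Maini, M. Mozer, H. Sedghi, Z. Lipton, J. Z. Kolter and C. Zhang. Can neural network memorization be localized? \emph{ICML}, 2023.
\bibitem{NTS} B. Neyshabur, R. Tomioka and N. Srebro. In search of the real inductive bias: on the role of implicit regularization in deep learning. arXiv:1412.6614.
\bibitem{Park} J. Park, P. Bloebaum and S. P. Kasiviswanathan. Benign overfitting of two-layer ReLU networks in fixed dimension through localized initialization. arXiv:2505.11621.
\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Wager} S. Wager, S. Wang and P. Liang. Dropout training as adaptive regularization. \emph{NIPS}, 2013.
\bibitem{Wan} L. Wan, M. Zeiler, S. Zhang, Y. LeCun and R. Fergus. Regularization of neural networks using DropConnect. \emph{ICML}, 2013.
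\bibitem{WDY} G. Wang, K. Donhauser and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. arXiv:2111.05987.
\bibitem{Woj} P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.}, 10, 2010.
\end{thebibliography}
\end{document}
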